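# The cost of linearity in Newton consensus methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** For quadratic costs, a Newton consensus method without Hessian exchange is an affine system in which the coefficients of each agent depend only on its own cost. We determine how fast such a system can converge on a known graph of $m$ agents, when the Hessians lie between $I$ and $\kappa I$ and neither memory nor message length is limited. For a fixed number of decision variables, a packing parameter of the graph gives the number of rounds needed for constant accuracy, up to a factor $O(\log m\log^2\kappa)$. At least $\sqrt{\min(m,\kappa)}/18$ rounds are needed on every graph, even with one variable. On grids of fixed dimension $d\ge3$, the optimal number of rounds for accuracy $\varepsilon$ is $\Theta(m^{1/d}\kappa^{1/2-1/d}\ln^{1-1/d}(1/\varepsilon))$ whenever $\kappa\ln(1/\varepsilon)\le m$. On planar grids the dependence on $\kappa$ is at most polylogarithmic.

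*Keywords:* Newton consensus, distributed optimization, lower bounds, polynomial method.

## 1. INTRODUCTION

The attraction of Newton's method is that its speed does not depend on the conditioning of the cost. There are two ways to seek this property over a network. The first is to average the Hessians and divide by the result, as in Zanella et al. (2011). The second keeps each Hessian with its owner and obtains a Newton step from linear consensus dynamics (Mokhtari et al., 2016; Tutunov et al., 2019). Guay (2020) gives a continuous-time design of the second type, which neither exchanges nor inverts Hessians, together with a model-free version. In its simulations, a single gain sets the convergence rate of every agent. Liu et al. (2022) observe, however, that the rates proved for decentralized second-order methods with first-order communication costs do not improve on first-order rates.

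Existing lower bounds do not determine what the second approach can achieve. Those of Arjevani and Shamir (2015) and Scaman et al. (2017) for multi-round methods use a span condition and a dimension that grows with the number of rounds. Scaman et al. obtain the complexity $D\sqrt\kappa\ln(1/\varepsilon)$ for diameter $D$ and global condition number $\kappa$, attained by accelerated gradient descent on a spanning tree. Arjevani and Shamir (2016) obtain bounds in fixed dimension for finite sums, using polynomial dependence of the iterates on the Hessian. An agent in a Newton method can use its Hessian in a non-polynomial way.

This study allows arbitrary local use of the Hessian and requires only that received signals be processed affinely. This class and the class of span methods do not contain one another. For quadratic costs in any fixed dimension, we find its complexity at constant accuracy on every graph, up to logarithms. On grids of dimension $d\ge3$ we find it up to a constant, jointly in $m$, $\kappa$ and $\varepsilon$, in the range $\kappa\ln(1/\varepsilon)\le m$. There a power of $\kappa$ is unavoidable, but the count $D\sqrt\kappa\ln(1/\varepsilon)$ can be reduced by a factor of exact order $(\kappa\ln(1/\varepsilon))^{1/d}$.

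The proofs draw on the theory of quantum search. The lower bounds adapt the polynomial method (Minsky and Papert, 1969; Nisan and Szegedy, 1994; Buhrman et al., 1999). The exponent $1/2-1/d$ occurs in the work of Aaronson and Ambainis (2005) on searching a grid with many marked vertices. Electrical resistance is used for quantum search by Belovs (2013) and Li (2026). Those results do not apply directly: an affine method has no unitarity or gain constraint, and it must compute a ratio over a range of scales, not merely detect a marked vertex. We also use ball growing (Awerbuch, 1985) and the truncation of a product of series (Sherstov, 2013).

Section 2 defines the problem. Section 3 proves the lower bounds and applies them to Newton consensus. Section 4 constructs an affine method, which Section 5 analyzes on general graphs. Section 6 treats grids and Section 7 concludes.

## 2. PROBLEM DEFINITION

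The agents are the vertices of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $|\mathcal V|=m\ge2$ and diameter $D$. The neighbors of $i$ form the set $\mathcal N_i$. The agents seek the minimizer $x^*\in\mathbb R^n$ of $\sum_if_i$.

**Assumption 1.** For a given $\kappa\ge2$,
$$f_i(x)=\tfrac12(x-c_i)^TH_i(x-c_i),\qquad I\preceq H_i\preceq\kappa I,$$
with $\|c_i\|\le1$ for all $i$ and $\|x^*\|\le1$.

Writing $\bar H=\frac1m\sum H_i$ and $\bar b=\frac1m\sum H_ic_i$, we have $x^*=\bar H^{-1}\bar b$. The graph and $\kappa$ are known to the designer. The letters $c,C$ denote positive constants that depend only on their subscripts, if any.

### 2.1 Affine methods

An *affine method* gives each agent a state $\xi_i$ of arbitrary finite dimension, updated in rounds by
$$\xi_i(t+1)=\sum_{j\in\mathcal N_i\cup\{i\}}\Phi_{ij}(t)\xi_j(t)+\beta_i(t).\tag{1}$$
Here $\xi_i(0)$, $\Phi_{ij}(t)$ and $\beta_i(t)$ are arbitrary functions of $f_i$ that do not depend on any other cost. The estimate $x_i(t)$ consists of the first $n$ entries of $\xi_i(t)$. The method uses *scalar messages* if in each round an agent reads one prescribed entry of each neighbor's state.

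Under Assumption 1, and with prescribed step sizes and inner iteration counts, this class contains gradient tracking, ADMM, their Chebyshev accelerations, and the Newton methods of the second type above. It excludes division by a received quantity. With that operation, the agents could sum $\bar H$ and $\bar b$ along a tree and finish in $2D$ rounds.

For $0<\varepsilon\le1/3$, let $T_n(\varepsilon)$ be the least $t$ for which some affine method has *error at most $\varepsilon$*, meaning that $\max_i\|x_i(t)-x^*\|\le\varepsilon$ for all costs satisfying Assumption 1.

For an integer $r\ge1$, let $N_r$ be the largest number of vertex sets, each with at least $m/\kappa$ vertices, at pairwise distance at least $r$. The sets need not be connected. The packing parameter is
$$\Lambda=\max_{1\le r\le D}r\sqrt{N_r}.\tag{2}$$
We have $1\le N_r\le\kappa$ and $N_1=\lfloor m/\lceil m/\kappa\rceil\rfloor\ge\min(m,\kappa)/4$. Hence
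$$\max\{D,\tfrac12\sqrt{\min(m,\kappa)}\}\le\Lambda\le D\sqrt\kappa.\tag{3}$$

### 2.2 Polynomial inequalities

We use three known facts about a real polynomial $P$ of degree at most $k$.

- **Markov:** $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$.
- **Chebyshev:** for $K>1$, $|P(0)|\le\big(\frac{\sqrt K+1}{\sqrt K-1}\big)^k\max_{[1,K]}|P|$.
- **Coppersmith and Rivlin (1992):** there are absolute constants $a_0,b_0>0$ such that, if $k\le N$ and $|P|\le1$ on $\{0,\dots,N\}$, then $|P|\le a_0e^{b_0k^2/N}$ on $[0,N]$.

The Fejér polynomial $q_t$, of degree $t-1$, is defined by $q_t(\sin^2\vartheta)=(\sin t\vartheta/(t\sin\vartheta))^2$. It satisfies $q_t(0)=1$ and, for $0<\lambda\le1$,
$$0\le q_t(\lambda)\le\min\{1,1/(t^2\lambda)\},\qquad q_t(\lambda)\ge1-t^2\lambda.\tag{4}$$
The last inequality follows from Markov's inequality for $q_t-1/2$.

## 3. LOWER BOUNDS

An affine method can multiply the data of different agents only by passing a signal through them in succession.

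**Lemma 1.** The state $\xi_i(t)$ is a finite sum of terms, each depending only on the costs along one walk of length at most $t$ ending at $i$.

Consequently, let $S_1,\dots,S_N$ be at pairwise distance at least $r$. Suppose that the costs in $S_\alpha$ are determined by a bit $z_\alpha$ and that all other costs are fixed. Then each entry of $x_i(t)$ agrees on $\{0,1\}^N$ with a multilinear polynomial of degree at most $\lfloor t/r\rfloor+1$.

**Proof.** The first assertion follows by induction from (1). A walk of length $t$ meets at most $\lfloor t/r\rfloor+1$ of the sets, and any function of $k$ bits is a multilinear polynomial of degree at most $k$. ∎

**Theorem 1.** For every $\mathcal G$, $\kappa$ and $n$, we have $T_n(1/3)\ge\Lambda/9$.

**Proof.** Suppose that the error after $t$ rounds is at most $1/3$. Let $e_1$ be the first coordinate vector.

We first show that $2t\ge D$. Otherwise there are two disjoint balls of radius $t$, and one has at most $m/2$ vertices. Take all $H_i=I$, with $c_i=0$ in this ball. Outside it take either all $c_i=e_1$ or all $c_i=-e_1$. The center has the same estimate in both cases, although the minimizers are at least $1$ apart. This is a contradiction.

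Now fix $r\le D$ and take $N=N_r$ sets as in the definition. An agent in a set with $z_\alpha=1$ receives $(H_i,c_i)=(\kappa I,e_1)$. Every other agent receives $(I,-e_1)$. The first entry of $x^*$ is $-1$ when $z=0$. Otherwise it lies in $[0,1]$, because $\kappa|S_\alpha|\ge m$.

Let $u(z)$ be the first entry of one agent's estimate. Then $|u|\le4/3$, $u(0)\le-2/3$, and $u(z)\ge-1/3$ for $z\ne0$. Let $P(p)$ be the mean of $u$ when the bits are independently $1$ with probability $p$. By Lemma 1, $P$ has degree $k\le1+t/r\le3t/r$. Markov's inequality gives
$$\frac N3\le\sum_{|z|=1}\big(u(z)-u(0)\big)=P'(0)\le\frac83k^2.$$
Thus $t\ge r\sqrt N/(3\sqrt8)\ge r\sqrt N/9$. ∎

The next result accounts for the accuracy.

**Theorem 2.** Suppose that $\mathcal G$ contains $N\ge1$ sets of $s\ge1$ vertices each, at pairwise distance at least $r$. Put
$$K=1+(\kappa-1)sN/m,\qquad k=\lfloor t/r\rfloor+1+\lceil\sqrt K\rceil.$$
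If an affine method has error at most $\varepsilon$ after $t$ rounds and $k\le N$, then
$$\ln\frac1\varepsilon\le\ln a_0+\frac{b_0k^2}N+k\ln\frac{\sqrt K+1}{\sqrt K-1}.\tag{5}$$

**Proof.** Give $(\kappa I,e_1/\kappa)$ to the agents in sets with $z_\alpha=1$, and $(I,e_1)$ to all others. Then $x^*=e_1/y$, where $y=1+(K-1)|z|/N$.

Average the first entry of one estimate over all $z$ of a given weight $|z|$. A multilinear monomial of degree $j$ has average $\binom{|z|}j/\binom Nj$. The result is therefore a polynomial $U(y)$ of degree at most $\lfloor t/r\rfloor+1$. It satisfies $|1-yU(y)|\le\varepsilon y$ at $N+1$ equally spaced points of $[1,K]$. Set
$$P(y)=\big(1-yU(y)\big)\,q_{\lceil\sqrt K\rceil}(y/K).$$
Then $\deg P\le k$ and $P(0)=1$. By (4), $|P|\le\varepsilon$ at those points. The Coppersmith–Rivlin inequality bounds $P$ on $[1,K]$, and Chebyshev's inequality gives (5). ∎

Take the sets to be singletons and put $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On every graph with $m\ge(t+2+\sqrt\kappa)^2$, the worst-case error after $t$ rounds is then at least $c\theta^t$. On the complete graph, Chebyshev iteration with local gradients has error at most $2\theta^t$. In this range, any affine use of the local Hessians on the complete graph therefore improves the error by at most a constant factor.

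### 3.1 Newton consensus and Newton seeking

Multiplying all gains of a continuous-time design by a constant rescales time, so a speed limit requires a unit of time. We use a link delay $\tau>0$:
$$\dot\xi_i(t)=\Phi_i(t)\xi_i(t)+\sum_{j\in\mathcal N_i\cup\{i\}}\Phi_{ij}(t)\xi_j(t-\tau)+\beta_i(t).\tag{6}$$
The coefficients and initial history of agent $i$ are measurable, locally bounded, and depend only on $f_i$. No uniform bound is placed on the gains.

With delayed links, system (22) of Guay (2020) has this form, with $\xi_i$ collecting the local entries of $\mathbf y,\mathbf v,\mathbf z,\boldsymbol\delta,\boldsymbol\lambda$. So does the averaged version of its Newton seeking system (36)–(42). Indeed, for a quadratic cost the averaged input of the gradient filter is affine in the local state, and that of the Hessian filter depends only on $H_i$. We make no claim about the system before averaging.

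**Corollary 1.** Let $\Lambda\ge18$, $C_0\ge1$ and $\rho>0$. If (6) satisfies $\|x_i(t)-x^*\|\le C_0e^{-\rho t}$ for all $i$, all $t\ge0$ and all costs in Assumption 1, then
$$\rho\tau\le18\ln(3C_0)/\Lambda.$$

**Proof.** By variation of constants, $\xi_i$ on $[-\tau,(k+1)\tau]$ is an affine function of its own and its neighbors' trajectories on $[-\tau,k\tau]$. This function depends only on $f_i$. By induction, Lemma 1 holds at time $k\tau$ with walks of length at most $k$. The proof of Theorem 1 uses nothing else, so $\lceil\ln(3C_0)/(\rho\tau)\rceil\ge\Lambda/9$. Finally, $\Lambda/9-1\ge\Lambda/18$. ∎

## 4. A NEARLY OPTIMAL AFFINE METHOD

We begin with scalar Hessians $h_i\in[1,\kappa]$ of mean $\bar h$. The task is to multiply a signal by $1/\bar h$ without dividing by anything received.

Fix a root agent. A function $\phi$ of the Hessians has *cost* $t$ if $t$ rounds of the form (1) can transform any number $g$ held by the root into $\phi g$, again at the root. We use three rules.

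- The mean $\bar h$ has cost $2D$: broadcast $g$, multiply locally by $h_i/m$, and sum along a tree.
- The cost of a product is at most the sum of the costs.
- A finite linear combination costs at most the largest cost of its terms, when they are evaluated in parallel with longer messages.

If $v$ has cost $t$ and $|1-\bar hv|\le\varepsilon$, then
$$v_k=v\sum_{j<k}(1-\bar hv)^j\quad\text{has cost }k(t+2D)\text{ and }|1-\bar hv_k|\le\varepsilon^k.\tag{7}$$
Horner's rule evaluates $v_k$ sequentially, so it preserves scalar messages.

### 4.1 A test for the size of the Hessian

For edge weights $w_e\ge0$ with $\sum w_e\le1$, let $\mathcal L_w$ be the weighted Laplacian. For $k\ge1$, let $R_k$ be the infimum of the numbers $R$ for which there are such weights and a probability vector $\nu$ with
$$(\mu^Tx-\nu^Tx)^2\le R\,x^T\mathcal L_wx\tag{8}$$
for all $x\in\mathbb R^m$ and all probability vectors $\mu$ with entries at most $k/m$. This is a resistance between $\nu$ and distributions that are not too concentrated. It is nondecreasing in $k$, and it is finite because $\mathcal G$ is connected.

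**Lemma 2.** For $1\le\eta\le\kappa$, there is a function $\phi$ with values in $[0,1]$ and cost at most $2D+64\sqrt{R_{\kappa/\eta}}+1$, using scalar messages, such that
$$\phi\ge1-3\bar h/\eta,\qquad\text{and}\qquad\phi\le1/4\ \text{ if }\bar h\ge16\eta.$$

**Proof.** Let $t=\lfloor64\sqrt{R_{\kappa/\eta}}\rfloor+1$. Choose $w,\nu$ satisfying (8) for $k=\kappa/\eta$ and $R=t^2/4096$. Increase the weights if necessary so that $\sum w_e=1$. Then $\sigma_i=\frac12\sum_{e\ni i}w_e$ defines a probability vector, and $\mathcal L_w\preceq4\operatorname{diag}\sigma$. Put
$$\psi=\tfrac{31}{32}\nu+\tfrac1{32}\sigma,\qquad\delta=\frac1{t^2m\eta},$$
$$A=\tfrac1{128}\mathcal L_w+\delta\operatorname{diag}h,\qquad B=\operatorname{diag}(\psi+\delta h),\qquad M=B^{-1}A.$$
Since $0\prec A\preceq B$, the matrix $M$ is self-adjoint for $\langle x,y\rangle_B=x^TBy$ and has spectrum in $(0,1]$. Its $i$th row depends only on $h_i$ and is supported on $\mathcal N_i\cup\{i\}$. Hence
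$$\phi=\psi^Tq_t(M)(I-M)\mathbf1$$
has cost $t+2D$ with scalar messages.

We have $(I-M)\mathbf1=B^{-1}\psi$, so $\phi=\|q_t(M)^{1/2}B^{-1}\psi\|_B^2$. This gives $0\le\phi\le\psi^TB^{-1}\psi\le1$. By (4), $(1-\lambda)^2q_t(\lambda)\ge1-3t^2\lambda$ on $[0,1]$. Therefore
$$\phi=\langle\mathbf1,(I-M)^2q_t(M)\mathbf1\rangle_B\ge\mathbf1^TB\mathbf1-3t^2\mathbf1^TA\mathbf1\ge1-3\bar h/\eta.$$

Suppose that $\bar h\ge16\eta$. The vector $\mu=h/(m\bar h)$ is admissible in (8). Using $(\mu^Tx)^2\le\sum\mu_ix_i^2$ and the Cauchy–Schwarz inequality,
$$(\nu^Tx)^2\le\Big(128R+\frac1{\delta m\bar h}\Big)x^TAx\le\frac{3t^2}{32}\,x^TAx.$$
Thus $\nu^TA^{-1}\nu\le3t^2/32$, and (4) gives $\|q_t(M)^{1/2}B^{-1}\nu\|_B^2\le3/32$. Also $\|B^{-1}\sigma/32\|_B^2\le1/32$, because $B_{ii}\ge\sigma_i/32$. Splitting $\psi$ into its two parts yields $\phi\le2(3/32+1/32)=1/4$. ∎

### 4.2 Approximation of the inverse Hessian

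Let $J=\lfloor\log_2\kappa\rfloor$ and
$$Q=\sum_{j=0}^{J-1}\Big(D+\sqrt{R_{\kappa/2^j}}\Big).\tag{9}$$

**Lemma 3.** There is a function $u$ of cost at most $64Q$, using scalar messages, with $c_0\le\bar hu\le1$, where $c_0=1/3072$.

**Proof.** Let $\phi_j$ be the test of Lemma 2 for $\eta=2^j$, and set
$$\tilde u=\sum_{j=0}^J2^{-j}\prod_{l=j}^{J-1}\phi_l.$$
The recursion $g_0=g$, $g_{j+1}=\phi_jg_j+2^{-j-1}g$ computes $g_J=\tilde ug$ in at most $64Q$ rounds.

Let $2^p\le\bar h<2^{p+1}$, so that $0\le p\le J$. For $j=\min(p+5,J)$, the product is at least $1-\sum_{l\ge p+5}3\cdot2^{p+1-l}\ge1/2$. Hence $\tilde u\ge2^{-p-6}\ge1/(64\bar h)$.

The terms with $j\ge p-3$ sum to at most $2^{4-p}$. Since $\phi_l\le1/4$ for $l\le p-4$, the term with $j=p-3-i$, $i\ge1$, is at most $2^{3-p+i}4^{-i}$. Hence $\tilde u\le24\cdot2^{-p}\le48/\bar h$. Take $u=\tilde u/48$. ∎

Let $\Psi(\varepsilon)$ be the least cost of a function $v$ with $|1-\bar hv|\le\varepsilon$ on $[1,\kappa]^m$. Lemma 3 and (7) give
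$$\Psi(\varepsilon)\le CQ\ln(1/\varepsilon),\tag{10}$$
with scalar messages. For $n=1$, the root collects $\bar b$, multiplies it by $v$, and broadcasts the result. Thus $T_1(\varepsilon)\le\Psi(\varepsilon)+2D$.

### 4.3 Matrix Hessians

With longer messages, the scalar construction also handles Hessians that do not commute.

**Lemma 4.** $T_n(\varepsilon)\le(n+1)\big(\Psi(\varepsilon')+2D\big)$, where $\varepsilon'=\varepsilon/(2n+6)$.

**Proof.** If $n$ is odd, add a variable with unit curvature and minimizer zero at every agent. Call the resulting even dimension $n'$. Computing the volume of an ellipsoid in polar coordinates gives
$$(\det\bar H)^{-1/2}=\mathbb E\,(a^T\bar Ha)^{-n'/2},$$
where $a$ is uniform on the unit sphere. By compactness, the expectation can be replaced by a finite sum with positive weights $\omega_a$ and relative error at most $\varepsilon'$, uniformly over $I\preceq\bar H\preceq\kappa I$.

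The numbers $a^TH_ia$ are local and lie in $[1,\kappa]$. There is therefore a function $v_a$ of cost $\Psi(\varepsilon')$ that approximates $1/(a^T\bar Ha)$ with relative error $\varepsilon'$. The function $\Delta=(\sum_a\omega_av_a^{n'/2})^2$ has cost $n'\Psi(\varepsilon')$. Moreover, $\Delta\det\bar H$ lies between $(1-\varepsilon')^{n'+2}$ and $(1+\varepsilon')^{n'+2}$, and hence in $[1-\varepsilon,1+\varepsilon]$.

Each entry of the adjugate of $\bar H$ is a polynomial of degree $n'-1$ in the entries of $\bar H$, so it has cost $2D(n'-1)$. The root collects $\bar b$, then computes and broadcasts $\Delta\operatorname{adj}(\bar H)\bar b=(\Delta\det\bar H)x^*$. ∎

## 5. CONVERGENCE ANALYSIS

It remains to compare the resistance $R_k$ with the packing parameter. We do so by routing mass through a hierarchy of clusters.

**Lemma 5.** Let $p_0,\dots,p_l:\mathcal V\to\mathcal V$, with $p_0$ the identity and $p_l$ constant. Call the nonempty fibers of $p_j$ the clusters of level $j$. Suppose that $p_{j+1}$ is constant on each cluster of level $j$, and that $\operatorname{dist}(p_j(i),p_{j+1}(i))\le r_j$ for all $i$. Put
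$$\omega(X)=\min\{1,k|X|/m\},\qquad\Omega_j=\sum_{X\text{ of level }j}\omega(X).$$
Then $\sqrt{R_k}\le S:=\sum_{j<l}r_j\sqrt{\Omega_j}$.

**Proof.** For each cluster $X$ of level $j<l$, choose a shortest path from $p_j(X)$ to $p_{j+1}(X)$. Add weight $\omega(X)/(S\sqrt{\Omega_j})$ to each of its edges. The total weight is at most $1$. Let $\nu$ be the unit mass at the value of $p_l$. An admissible $\mu$ satisfies $\mu(X)\le\omega(X)$, and
$$\mu^Tx-\nu^Tx=\sum_{j<l}\sum_X\mu(X)\big(x_{p_j(X)}-x_{p_{j+1}(X)}\big).$$
Expand each difference along its path. The Cauchy–Schwarz inequality bounds the square of this expression by
$$x^T\mathcal L_wx\sum_{j<l}r_jS\sqrt{\Omega_j}\sum_X\frac{\mu(X)^2}{\omega(X)}\le S^2\,x^T\mathcal L_wx.\qquad∎$$

**Lemma 6.** Let $b=1+\log_2m$. For every integer $r\ge1$ there is a set $Y_r$ of at most $N_r$ vertices such that all but $8N_rm/\kappa$ vertices are within distance $br$ of $Y_r$.

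**Proof.** Write $\mathcal B(y,s)$ for the ball of radius $s$ in $\mathcal G$. Start with $U=\mathcal V$. Choose $y\in U$ and the least integer $i\ge0$ with
$$|\mathcal B(y,(i+1)r)\cap U|\le2|\mathcal B(y,ir)\cap U|.$$
Necessarily $i\le\log_2m$. Call the larger set a cell and the smaller its core. Remove the cell from $U$ and repeat until $U$ is empty. Each cell lies within distance $br$ of its center, and the cores are at pairwise distance greater than $r$.

Let $Y_r$ consist of the centers of the cells with at least $2m/\kappa$ vertices. Their cores have at least $m/\kappa$ vertices, so $|Y_r|\le N_r$.

Merge the remaining cores greedily into groups of size in $[m/\kappa,3m/\kappa)$, leaving fewer than $m/\kappa$ vertices over. There are at most $N_r$ groups. These cores therefore contain at most $4N_rm/\kappa$ vertices, and their cells contain at most twice as many. ∎

**Theorem 3.** For every connected graph, $\kappa\ge2$, $n\ge1$ and $0<\varepsilon\le1/3$,
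$$\Lambda/9\le T_n(\varepsilon)\le Cn\,\Lambda\,\ln m\,\ln^2\kappa\,\ln(n/\varepsilon).$$
For $n=1$, the upper bound is attained with scalar messages.

**Proof.** The lower bound is Theorem 1. By (9), (10) and Lemma 4, it suffices to prove that $\sqrt{R_\kappa}\le C\Lambda\ln m\ln\kappa$.

For $4^j\le D$ we construct maps $p_j$ with $\operatorname{dist}(i,p_j(i))\le2b4^j$, starting from the identity. Suppose that $4^{j+1}\le D$ and let $X$ be a cluster of level $j$. If a vertex of $X$ is within $b4^{j+1}$ of some $y\in Y_{4^{j+1}}$, choose one such $y$ and set $p_{j+1}=y$ on $X$. Otherwise set $p_{j+1}=p_j$ on $X$.

The diameter of $X$ is at most $4b4^j$, so the distance bound is preserved. The center moves by at most $r_j=6b4^j$. After the last level, map every vertex to the root. This move is also at most $r_j$, since $D<4^{j+1}$.

Apply Lemma 5 with $k=\kappa$. At a level $j\ge1$, at most $N_{4^j}$ clusters have their center in $Y_{4^j}$. Every other cluster consists of exceptional vertices from Lemma 6. Hence $\Omega_j\le9N_{4^j}$. The same holds at level zero, where $\Omega_0=\min(m,\kappa)\le4N_1$. It follows that
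$$\sqrt{R_\kappa}\le18b\sum_{4^j\le D}4^j\sqrt{N_{4^j}}.$$
The terms with $4^j\le D/\sqrt\kappa$ sum to at most $4D/3$, because $N_r\le\kappa$. There are at most $1+\log_4\sqrt\kappa$ other terms, and each is at most $\Lambda$. Since $D\le\Lambda$, the claim follows. ∎

## 6. GRID NETWORKS

Let $\mathcal G$ be the nearest-neighbor grid on $\{0,\dots,\ell-1\}^d$ with $\ell\ge2$, so that $m=\ell^d$ and $D=d(\ell-1)$. Write $L=\ln(1/\varepsilon)$.

**Theorem 4.** Let $\kappa\ge2$, $0<\varepsilon\le1/3$ and $\kappa L\le m$. For $d\ge3$,
$$c_d\,\ell\,\kappa^{\frac12-\frac1d}L^{1-\frac1d}\le T_n(\varepsilon)\le C_{d,n}\,\ell\,\kappa^{\frac12-\frac1d}L^{1-\frac1d}.$$
For $d=2$,
$$c\,\ell\sqrt L\le T_n(\varepsilon)\le C_n\,\ell\sqrt L\,\ln^2\kappa.$$
For $n=1$ and $\varepsilon=1/3$, the upper bounds are attained with scalar messages.

**Proof.** *Lower bound.* For an integer $1\le r\le\ell$, consider the cubes of $r^d$ vertices in the grid whose least corners lie in $(2r\mathbb Z)^d$. They are at pairwise distance greater than $r$. Their number is
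$$N=\lfloor(\ell+r)/(2r)\rfloor^d\ge(\ell/(3r))^d.$$

First take $r=\lceil\ell\kappa^{-1/d}\rceil\le2\ell\kappa^{-1/d}$. Each cube has at least $m/\kappa$ vertices, $N\ge6^{-d}\kappa$, and $r\le D$. Thus $\Lambda\ge6^{-d/2}\ell\kappa^{1/2-1/d}$. Theorem 1 proves the lower bound whenever $L$ is at most a constant depending on $d$.

For larger $L$, take $r=\lfloor\ell(\kappa L)^{-1/d}\rfloor\ge\frac12\ell(\kappa L)^{-1/d}$ in Theorem 2. Then $N\ge3^{-d}\kappa L$ and $1+3^{-d}(\kappa-1)\le K\le\kappa$. Either $k>N$, or (5) gives
$$L\le\ln a_0+C_d\Big(\frac{k^2}{\kappa L}+\frac k{\sqrt\kappa}\Big).$$
In both cases $k\ge c_d\sqrt\kappa L$ once $L\ge2\ln a_0$. Since $k\le t/r+3\sqrt\kappa$, we obtain $t\ge\frac12c_dr\sqrt\kappa L$ when $L$ exceeds a constant depending on $d$. This is the required bound.

*Upper bound at constant accuracy.* Put $\Gamma=\kappa^{1/2-1/d}$ for $d\ge3$ and $\Gamma=\ln^2\kappa$ for $d=2$. Consider any box with at least two vertices and at most $\ell'$ vertices per side. Place its least corner at the origin and use $p_j(i)=2^j\lfloor i/2^j\rfloor$, coordinatewise, in Lemma 5. This gives
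$$\sqrt{R_k}\le d\sum_{2^j<\ell'}2^j\min\big\{\sqrt k,\,(2\ell'/2^j)^{d/2}\big\}.$$
Split the sum at $2^j=2\ell'k^{-1/d}$. For $d\ge3$ both parts are geometric, and the total is at most $C_d\ell'k^{1/2-1/d}$. For $d=2$ it is at most $C\ell'(1+\ln k)$. By (9), the box has
$$Q\le C_d\ell'\Gamma.\tag{11}$$
Together with (10), this proves the assertion about scalar messages.

*Upper bound at high accuracy.* We show that $\Psi(\varepsilon)\le C_d\ell\Gamma L^{1-1/d}$. This suffices by Lemma 4, since (7) reduces the error from $\varepsilon$ to $\varepsilon/(2n+6)$ at the expense of a factor depending only on $n$.

Let $p=\lceil L^{1/d}\rceil\le\ell$. Divide the grid into $P=p^d$ boxes $V_\alpha$ with at most $2\ell/p$ vertices per side, and choose a root in each. Take a right-endpoint Riemann sum for $1/\bar h=\int_0^\infty e^{-s\bar h}ds$. With a sufficiently small step $\omega$ and sufficiently many nodes $s$, it satisfies
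$$\Big|1-\bar h\sum_s\omega e^{-s\bar h}\Big|\le\frac\varepsilon3,\qquad\sum_s\frac\omega{(1+s\bar h)^2}\le\frac1{\bar h}\tag{12}$$
for all $\bar h\in[1,\kappa]$. For each node,
$$e^{-s\bar h}=\prod_\alpha e^{-y_\alpha},\qquad y_\alpha=\frac sm\sum_{i\in V_\alpha}h_i.$$
We expand each factor in a series whose $k$th term is exponentially small and has cost proportional to $k+1$ within its box.

By the residue theorem, $e^{-y}=\frac1{2\pi\mathrm i}\int e^\zeta(\zeta+y)^{-2}d\zeta$ for $y\ge0$. The contour runs upward along the rays $\zeta=1+\lambda e^{\pm3\pi\mathrm i/4}$, $\lambda\ge0$. On this contour,
$$\tfrac13(1+\lambda+y)\le|\zeta+y|\le1+\lambda+y,\qquad\frac1{2\pi}\int|e^\zeta|\,|d\zeta|<2.$$
Riemann sums therefore give finite sums
$$E(y)=\operatorname{Re}\sum_\zeta\gamma_\zeta(\zeta+y)^{-2},\qquad\sum_\zeta|\gamma_\zeta|\le2,$$
that approximate $e^{-y}$ arbitrarily well, uniformly for $y\ge0$. Choose $E$ so that replacing every $e^{-y_\alpha}$ by $E(y_\alpha)$ adds at most $\varepsilon/3$ to the first error in (12).

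The number $1+\lambda+y_\alpha$ is the mean over $V_\alpha$ of the local numbers $1+\lambda+s|V_\alpha|h_i/m$. After division by the known constant $1+\lambda+s|V_\alpha|/m$, these lie in $[1,\kappa]$. Lemma 3 and (11) give a function $u=u_{\alpha,\zeta}$, of cost $C_d\Gamma\ell/p$ in the box, with
$$c_0\le(1+\lambda+y_\alpha)u\le1.$$
For a box with one vertex, the reciprocal is computed locally. Define
$$F_{\alpha,k}=\sum_\zeta\operatorname{Re}\big[\gamma_\zeta(\bar\zeta+y_\alpha)^2\big]\,u^4\big(1-u^4|\zeta+y_\alpha|^4\big)^k.$$
Since $c_0/3\le u|\zeta+y_\alpha|\le1$, summing the geometric series gives $E(y_\alpha)=\sum_{k\ge0}F_{\alpha,k}$. With $\vartheta=(1-(c_0/3)^4)^{1/2}<1$, we also have
$$|F_{\alpha,k}|\le2\vartheta^{2k}(1+y_\alpha)^{-2}.$$
Each summand of $F_{\alpha,k}$ is a real polynomial of degree at most $8k+6$ in $u$ and $y_\alpha$. Hence $F_{\alpha,k}$ has cost $C_d(k+1)\Gamma\ell/p$ in its box.

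Expand $\prod_\alpha E(y_\alpha)$ and keep the terms $\prod_\alpha F_{\alpha,k_\alpha}$ with $\sum k_\alpha\le\beta P$. Because $\prod(1+y_\alpha)\ge1+s\bar h$, the discarded terms have total absolute value at most
$$\Big(\frac{2\vartheta^\beta}{1-\vartheta}\Big)^P(1+s\bar h)^{-2}\le e^{-2P}(1+s\bar h)^{-2}$$
for a sufficiently large absolute constant $\beta$. By (12), the resulting relative error is at most $e^{-2P}\le\varepsilon^2\le\varepsilon/3$. The total relative error is thus at most $\varepsilon$.

To evaluate a retained term, pass the signal through the boxes in an order in which consecutive boxes are adjacent. Multiply it by $F_{\alpha,k_\alpha}$ in box $\alpha$, and finally return it to the root. Travel costs at most $C_dP\ell/p$ rounds. The multiplications cost at most $C_d(\beta+1)P\Gamma\ell/p$ rounds. All the finitely many terms, for all nodes $s$, are evaluated in parallel. Since $P/p\le2^{d-1}L^{1-1/d}$, the total cost is at most $C_d\ell\Gamma L^{1-1/d}$. ∎

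## 7. CONCLUSION

For quadratic costs in fixed dimension, the packing parameter $\Lambda$ determines, up to logarithms, the number of rounds that affine consensus methods need for constant accuracy. Extra states, longer messages, time-varying gains and exact local inversion cannot overcome this bound. Nearly Hessian-independent speed is possible on planar grids. On large grids of higher dimension it is not, and the optimal exponents of both $\kappa$ and $\ln(1/\varepsilon)$ are given by Theorem 4. To be faster, a design must apply a nonlinear operation to received information.

The lower bounds concern the error at a given time, so they do not restrict an asymptotic rate with an uncontrolled prefactor. The upper bounds use knowledge of the graph and have large constants. They also use long messages for matrix Hessians and for the optimal dependence on $\varepsilon$. Whether short messages suffice in those two cases remains open, as do the exact logarithmic factors on planar grids and general graphs.
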